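# Finite-Time Divergence of Amplification in Quantum Neural Networks with Designed Couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast the state of one neuron can spread in an Ising network whose coupling matrix has spectral norm at most one. Under thermal noise at a fixed temperature, the gain grows at most exponentially in time. In a transverse field there is no finite bound valid for all times. For every field strength there is a fixed time at which time-independent networks copy one neuron onto arbitrarily many. Here the couplings are designed, the initial state is entangled, and the network is much larger than the number of copies. If couplings and fields may vary in time, under the same norm bound, a product state of $N$ neurons can be turned exactly into a superposition of a pattern and its reverse on all $N$ neurons. This takes time $O((\log\log N)^2)$ with bounded fields and $O(\log\log\log N)$ with unrestricted fields. A thermal network needs a time of order at least $\log N$ to make an overlap uncertain.

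*Keywords:* neural networks, transverse field, macrovariables, cat states, Lieb–Robinson bounds

## §1. Introduction

Nishimori and Nonomura [1] asked whether it matters, on the macroscopic scale, that the noise in a neural network is quantum rather than thermal. Their model is

$$
H=-\sum_{i<j}J_{ij}Z_iZ_j-\Delta\sum_iX_i , \tag{1.1}
$$

where $X_i,Y_i,Z_i$ are Pauli matrices and $J_{ij}=N^{-1}\sum_{\mu\le p}\xi_i^\mu\xi_j^\mu$ is the Hebb matrix. Within the replica-symmetric and static approximations, they found nearly the classical phase diagram [2], with $\Delta$ in the place of temperature. They inferred that microscopic quantum uncertainty is not a source of macroscopically distinct alternatives, contrary to some proposals about the brain [3]. The equilibrium problem has since been studied rigorously at vanishing load [4] and without the static approximation [5].

The amplification of a microscopic event is, however, a question of dynamics. If the row sums $\sum_j|J_{ij}|$ are bounded, the Lieb–Robinson bound [6, 7] allows at most exponential growth. One neuron then needs a time of order $\log N$ to move an overlap, which is also the time scale of the fast scrambling conjecture [8]. With extensively many random patterns the row sums grow like $\sqrt N$. The quantity that stays bounded is the spectral norm $\|J\|$.

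We shall see that this norm suffices to control thermal networks, whatever the couplings. Our main result is that it does not control (1.1). The largest possible gain is bounded at short times and becomes infinite at a finite time. The same mechanism lets a driven network create a macroscopic superposition much faster than any thermal network can create macroscopic uncertainty.

The closest earlier results are the following. Exponential bounds hold for independent random couplings and initial states independent of them [9]. They fail on the star graph [10], whose coupling matrix has unbounded norm. Tran et al. [11] built cat states recursively, using the enhanced interaction between encoded blocks. Yin [12] obtained fast all-to-all protocols by squeezing and by Fourier-transformed couplings. These protocols constrain individual couplings. As far as we know, no earlier unitary two-body protocol prepares a cat state in time $o(\log N)$ when time is measured in units of $1/\|J\|$.

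We use encoded blocks as in [11], and the duality between parity and copying [13]. Two further observations drive the proof. First, a rotation by $\pi$ has the same effect as one by $-\pi$. The signs of the couplings can therefore be taken from a Hadamard matrix, which greatly reduces their norm. Second, parity and copying can then be built from each other in turn, with growing sizes and summable extra times.

Time-independent networks are treated in §2 and driven networks in §3. The scope of the results is discussed in §4. The bounds in the opposite direction are proved in the Appendices.

## §2. Time-Independent Networks

### 2.1 Formulation

Coupling matrices are real and symmetric with zero diagonal. We write $|0\rangle,|1\rangle$ for the states with $Z=1,-1$, and $|\pm\rangle$ for those with $X=\pm1$. The *$X$-bit* of a neuron is 0 in $|+\rangle$ and 1 in $|-\rangle$. A *cat* of size $n$ is the state $(|+\rangle^{\otimes n}+|-\rangle^{\otimes n})/\sqrt2$. The letter $C$ denotes absolute constants.

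Let neuron 1 start in $|x\rangle$, with $x\in\{0,1\}$, and let the others start in a state $\Phi$ independent of $x$. The *gain* is

$$
g(t)=\frac14\sum_i\big(\langle Z_i(t)\rangle_{x=0}-\langle Z_i(t)\rangle_{x=1}\big)^2 . \tag{2.1}
$$

It is the effective number of neurons that have learned $x$. Changing $x$ shifts the mean of any overlap $N^{-1}\sum_i\xi_iZ_i$ by at most $2\sqrt{g/N}$.

In the thermal network each $Z_i$ is a classical spin. It is resampled at rate one with mean $\tanh\beta(\sum_jJ_{ij}Z_j+h_i)$, and $\Phi$ is an arbitrary probability distribution.

**Proposition 1.** *Consider a thermal network with $\|J\|\le1$, whose couplings and thresholds may be piecewise constant in time. Put $\lambda=2\beta+2\beta^2+4\beta^2e^{4\beta}$. Then $g(t)\le e^{\lambda t}$. From any fixed initial configuration, every overlap has variance at most $4te^{\lambda t}/N$.*

The proof is in Appendix A. The quantum network behaves differently.

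**Theorem 1.** *Consider the Hamiltonians (1.1) with arbitrary couplings satisfying $\|J\|\le1$.*

*(a) There is an absolute constant $t_1>0$ such that $g(t)\le8$ for $0\le t\le t_1$, for all $N,J,\Delta,\Phi$.*

*(b) For every $\Delta>0$ there is $t_*(\Delta)<\infty$ with the following property. Given $t\ge t_*$, an integer $K$ and $\varepsilon>0$, there are $N$, $J$, $\Phi$ and a set of $K$ neurons such that, for both values of $x$, a measurement at time $t$ finds all $K$ in the state $|x\rangle$ with probability at least $1-\varepsilon$. The state $\Phi$ is a tensor product of cats and one-neuron states.*

The supremum of $g(t)$ is thus infinite for every $t\ge t_*$. Since $4g(t)\le\sum_i\|[X_1,Z_i(t)]\|^2$, no finite function of $t$, $\|J\|$ and $\Delta$ bounds this sum of commutators.

Part (a) is proved in Appendix B. For part (b) we first construct a circuit and then realize it by a fixed Hamiltonian.

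### 2.2 Circuits and merging

A *circuit* is a product of layers of three kinds. Global phases are ignored.

- A *phase layer* is any product of rotations about the $Z$ axes.
- A *rotation layer* is $\prod_k\exp(i\boldsymbol a_k\cdot\boldsymbol\sigma_k)$, where $\boldsymbol\sigma=(X,Y,Z)$. Its size is $\max_k|\boldsymbol a_k|$.
- A *coupling layer* is $\exp(i\sum_{i<j}\theta_{ij}Z_iZ_j)$. Its size is $\|\theta\|$.

Sizes must be at most one. A layer of size $s$ has *cost* $s^{1/5}$, phase layers are free, and costs add. The exponent comes from §2.4. Parallel copies of a circuit cost the same as one copy, because their coupling matrices form a direct sum.

Take disjoint source blocks $B_j$ of $b$ neurons each, and put $\bar X_j=b^{-1}\sum_{k\in B_j}X_k$. For a separate set of target neurons $i$ and a matrix of signs $S_{ij}=\pm1$, define the *merge*

$$
\exp\Big[\frac{i\pi}4\sum_{i,j}S_{ij}(1-Z_i)(1-\bar X_j)\Big]. \tag{2.2}
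$$

Its two-body part has a coupling matrix of norm

$$
\frac\pi4\,\frac{\|S\|}{\sqrt b}. \tag{2.3}
$$

A merge conserves the $X$-bits of the sources. If a fraction $f_j$ of the bits in $B_j$ equal 1, it acts on target $i$ as $\mathrm{diag}(1,e^{i\pi(Sf)_i})$.

Suppose that all bits of $B_j$ equal $x_j$. Since $(Sx)_i\equiv\sum_jx_j\pmod2$, every target receives exactly $Z^{\sum_jx_j}$. Targets that start in $|+\rangle$ then all hold the parity of the $x_j$.

More generally, let $f=x+e$. The target bits are then independent, and bit $i$ differs from the parity with probability $p_i=\sin^2(\pi(Se)_i/2)$. Hence

$$
\sum_ip_i\le\frac{\pi^2}4\|S\|^2|e|^2 . \tag{2.4}
$$

To turn (2.2) into a coupling layer directly, we would have to rotate the sources through a finite angle. The next lemma avoids that cost.

**Lemma 1.** *Let $D$ exceed an absolute constant. Suppose that $\|S\|^2$ and the number of targets are both at most $b/D$. Consider parallel copies of the merge, or of its inverse, with $\nu$ source neurons in total. They are approximated within $C\nu D^{-80}$ in operator norm by a circuit of cost at most $CD^{-1/20}$. This circuit acts only on sources and targets, and commutes with $Z$ of every target.*

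*Proof.* We use the product formulas of Childs and Wiebe ([14], Theorem 2 and Lemma 9). For each integer $q$ there are finitely many real numbers $c_l,d_l$ and a constant $C_q$ such that

$$
\Big\|\prod_le^{c_lP}e^{d_lQ}-e^{[P,Q]}\Big\|\le C_q\,a^q \tag{2.5}
$$

whenever $\|P\|,\|Q\|\le a$ and $a$ is small enough. Fix $q=320$.

The merge is the product of a phase layer, a rotation layer of size at most $1/D$, and $\prod_ke^{i\vartheta_kX_k}$. Here $\vartheta_k=\frac\pi{4b}\sum_iS_{ij}Z_i$ for $k\in B_j$. Fix the $Z$ values of the targets, so that $\vartheta_k$ is a number with $|\vartheta_k|\le1/D$. Apply (2.5) at each source neuron with

$$
a=D^{-1/4},\qquad P=iaY_k,\qquad Q=-\frac{i\vartheta_k}{2a}Z_k .
$$

Then $[P,Q]=i\vartheta_kX_k$, and the errors add up to at most $C\nu D^{-80}$. Taken over all $k$, the factors $e^{c_lP}$ form a rotation layer and the factors $e^{d_lQ}$ form a coupling layer. By (2.3), both have size at most $CD^{-1/4}$. The number of layers is an absolute constant. ∎

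### 2.3 Amplification at bounded cost

We use two kinds of device. Each is a circuit with disjoint sets of input and output neurons, together with a fixed initial state of all neurons other than the inputs. The circuit must commute with $Z$ of each input. Inputs are given in the $Z$ basis, and outputs are read as $X$-bits.

- An *amplifier* of size $n$ has one input and $n$ outputs. It is *good* if, for each input $x$, the probability that 30 or more outputs differ from $x$ is at most $n^{-3}$.
- A *reader* of size $n$ has $n$ inputs and one output. It is *good* if, for each input string, the output differs from the parity with probability at most $n^{-5/4}$.

Input strings are conserved and so do not interfere. A good reader therefore has the same error bound on any superposition of strings of equal parity.

For $n=2^\ell$, put

$$
D=2^{\lfloor\ell/10\rfloor},\qquad m=n/D,\qquad n^+=nD .
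$$

Thus $\frac12n^{1/10}\le D\le n^{1/10}$. Given $n^+=mD^2$ blocks of size $n$, we define two operations.

- The *first merge* divides the blocks into $D^2$ groups of $m$. It merges each group into a fresh block of $m$ neurons in the state $|+\rangle$, with $S$ a Hadamard matrix of order $m$. Here $\|S\|^2=m$.
- The *second merge* merges the $D^2$ new blocks into one target, with $S=(1,\dots,1)$. Here $\|S\|^2=D^2\le m/D$.

Both satisfy the hypotheses of Lemma 1, with $\nu\le n^3$. They and their inverses can be carried out with error $Cn^{-5}$ at cost $Cn^{-1/200}$.

**Lemma 2.** *Let $n$ be a sufficiently large power of two. A good amplifier of size $n$ yields a good reader of size $n^+$. A good reader of size $n$ yields a good amplifier of size $n^+$, whose outputs are all correct with probability at least $1-2n^{-0.15}$. In both cases the cost increases by at most $Cn^{-1/200}$.*

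*Proof.* We calculate with exact merges. The approximation changes each probability by at most $Cn^{-5}$.

*From amplifier to reader.* Run one amplifier on each of the $n^+$ inputs, in parallel. Apply the first merge to their output blocks. Then apply the second merge with a fresh target in $|+\rangle$, which is the output.

Since a merge conserves the bits of its sources, we may condition on them. Except with probability $n^+n^{-3}\le n^{-1.9}$, every block has fewer than 30 wrong bits. In that case (2.4) gives, for each new block,

$$
\sum_ip_i\le\frac{\pi^2}4\,m\cdot m\Big(\frac{30}n\Big)^2\le CD^{-2}.
$$

By independence, this block has 30 or more wrong bits with probability at most $(\sum_ip_i)^{30}\le CD^{-60}$. If no new block has that many, (2.4) bounds the error of the second merge by $CD^4/m^2\le Cn^{-1.4}$. The total error is at most

$$
n^{-1.9}+CD^{-58}+Cn^{-1.4}+Cn^{-5}\le n^{-1.375}\le(n^+)^{-5/4}.
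$$

The merges do not touch the inputs, whose $Z$ values are therefore conserved.

*From reader to amplifier.* Start with $n^+$ cats of size $n$. Apply the first merge, then the second merge with the input neuron $|x\rangle$ as its target, and then the inverse of the first merge.

Consider the component in which cat $j$ has all its bits equal to $y_j$. It is multiplied by $(-1)^{x\sum_jy_j}$, and the fresh blocks return to $|+\rangle$. Every cat has therefore become

$$
\frac1{\sqrt2}\big(|+\rangle^{\otimes n}+(-1)^x|-\rangle^{\otimes n}\big).
$$

This is a superposition of $Z$-strings of parity $x$. Run a reader on each of these blocks, in parallel.

The $n^+$ outputs are independent, and each is wrong with probability at most $n^{-5/4}$. Some output is wrong with probability at most $n^+n^{-5/4}\le n^{-0.15}$. Thirty or more are wrong with probability at most $n^{-4.5}$, and $n^{-4.5}+Cn^{-5}\le(n^+)^{-3}$. The input serves only as a target, so its $Z$ is conserved. ∎

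Controlled-$Z$ gates from the input to $n_0$ neurons in $|+\rangle$ form an exact amplifier of finite cost. Fix a sufficiently large power of two $n_0$ and iterate Lemma 2. The size at least doubles at each iteration, so the added costs have a finite sum. A final rotation takes the outputs to the $Z$ basis.

We conclude that **circuits of cost bounded by an absolute constant copy one neuron onto arbitrarily many, with error probability tending to zero**. The initial state consists of cats and one-neuron states.

### 2.4 Removal of the time dependence (I): couplings

Theorem 1(b) now follows from the next lemma, whose proof occupies this subsection and the next.

**Lemma 3.** *For every $\Delta>0$ there is $C_\Delta$ with the following property. Let $U$ be a circuit of cost $\Lambda$ on $M$ neurons, let $t\ge C_\Delta(1+\Lambda)$, and let $\varepsilon>0$. Then there are a Hamiltonian (1.1) on a larger network with $\|J\|\le1$, a product state $\chi$ of the added neurons, and a list of $M$ neurons, such that for every input $\psi$ the restriction of $e^{-itH}(\psi\otimes\chi)$ to this list is within $\varepsilon$ of the state $U\psi$ in trace norm.*

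Cut the circuit into at most $1+\Lambda$ consecutive pieces of cost at most 2. After each piece, swap the $M$ neurons with a fresh register, which has bounded cost. The new circuit has cost at most $C(1+\Lambda)$. The layers acting on any one register have total cost at most an absolute constant $C_0$.

We first realize this circuit with fixed couplings and variable fields,

$$
H(t)=-\sum_{i<j}J_{ij}Z_iZ_j-\sum_i\boldsymbol b_i(t)\cdot\boldsymbol\sigma_i , \tag{2.6}
$$

where the transverse part of each $\boldsymbol b_i$ has length at most $\Delta$. Coupling layers will be produced by auxiliary spins that move along closed loops. This is the principle of the Mølmer–Sørensen gate [15], used with spin mediators in [12]. We describe the pulses by curves, as in [16].

**The mediators.** Take a coupling layer $\theta$ of size $s>0$, and put $\tau=s^{1/5}$. On the registers where it acts, let $W$ be the positive square root of $(\theta+sI)/2s$. Then $\|W\|\le1$, and for every spin configuration $z$,

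$$
s\sum_k(Wz)_k^2=\sum_{i<j}\theta_{ij}z_iz_j+\text{const}. \tag{2.7}
$$

For each row $k$ of $W$, add $R$ neurons in the state $|0\rangle$, called mediators. Couple each of them to neuron $i$ with strength $\gamma W_{ki}/\sqrt R$, where $\gamma^2=\tau/(4C_0)$. Every coupling layer has its own mediators, and there are no other couplings.

If $B$ is the matrix of all mediator–register couplings, then $B^{\mathsf T}B=\sum_{\text{layers}}\gamma^2W^2\le\frac14I$. Thus $\|J\|\le\frac12$ for every $R$.

Constant longitudinal fields on the registers replace each mediator operator $Z$ in the interaction by $Z-1$. A mediator resting in $|0\rangle$ then has no effect. A rotation layer of size $s$ can now be performed in time $s/\Delta$, and phase layers in arbitrarily short times.

**The loop.** To perform a coupling layer, we apply a transverse field to its mediators only. The register configuration $z$ is conserved. Each mediator of row $k$ feels the longitudinal field $\epsilon=\gamma(Wz)_k/\sqrt R$.

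Let $V(t)$ be the propagator of a mediator at $\epsilon=0$, and write $V^*ZV=\boldsymbol n(t)\cdot\boldsymbol\sigma$. Any smooth path $\boldsymbol n$ on the unit sphere that starts at the north pole and has speed at most $2\Delta$ can be produced. Indeed, take $\dot V=\frac i2V(\boldsymbol n\times\dot{\boldsymbol n})\cdot\boldsymbol\sigma$. The corresponding field is transverse and has length $|\dot{\boldsymbol n}|/2$.

Choose the path in the northern hemisphere given by

$$
\zeta(t):=n_1+in_2=\rho\,(e^{i\omega t}-e^{2i\omega t}),\qquad\omega=2\pi/\tau,\qquad0<\rho\le c\tau,
$$

where $c=\min(1/4,\Delta/4\pi)$. Its speed is at most $4\rho\omega\le2\Delta$. Run it for $q$ periods, after which $V$ is diagonal. Up to a phase independent of $\epsilon$, the Dyson expansion gives the return amplitude to $|0\rangle$ as

$$
\exp\Big[i\epsilon\!\int(n_3-1)\,dt-\epsilon^2\!\iint_{t'<t}\bar\zeta(t)\zeta(t')\,dt'dt+O(\epsilon^3)\Big].
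$$

The double integral equals $-i\kappa$, where $\kappa=3q\rho^2\tau^2/(4\pi)$. We choose $q=\lceil16\pi C_0/(3c^2)\rceil$ and adjust $\rho$ so that $\kappa=4C_0\tau^4$. Then $\kappa\gamma^2=s$.

The product of the amplitudes of all these mediators is

$$
\exp\Big[iL(z)+is\sum_k(Wz)_k^2+O(R^{-1/2})\Big],
$$

with $L$ real and affine. A phase layer removes $L$. As $R\to\infty$, the modulus tends to one, so the mediators return to $|0\rangle$. By (2.7), the registers undergo the required layer.

The duration is $q\tau$, a constant depending on $\Delta$ times the cost of the layer. The whole circuit is therefore realized by (2.6), to any accuracy, within time $C_\Delta(1+\Lambda)$. The network can then idle until time $t$.

### 2.5 Removal of the time dependence (II): fields

**A uniform transverse field.** Give every neuron the fixed term $-\Delta X_i$, and add $\dot\varphi_i/2$ to its longitudinal field. In the frame defined by $\prod_i e^{i\varphi_iZ_i/2}$, the added field disappears and the transverse field is $\Delta(\cos\varphi_i,\sin\varphi_i)$.

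Every point of a disc is the midpoint of two points of its boundary. We can therefore choose smooth, rapidly alternating $\varphi_i$, vanishing at both ends of $[0,t]$, so that these fields converge weakly to the transverse fields in (2.6). They are uniformly bounded, so the Dyson series converges term by term and the propagators converge.

It remains to produce prescribed longitudinal fields in $L^1[0,t]$.

**Clocks.** Call a function $b\in L^1[0,t]$ *available* if, for every $\eta>0$, the term $-b(s)Z$ on a neuron can be replaced by finitely many extra neurons, subject to the following conditions.

- The extra neurons start in a product state and have only the field $-\Delta X$.
- The added $ZZ$ couplings are constant and form a matrix of norm at most $\eta$.
- For every Hamiltonian and initial state of the original system, the final state vector is within $\eta$ of the desired one tensored with a fixed state of the extra neurons.

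Let $\mathcal B$ be the set of functions all of whose real multiples are available. It is a linear space. By Duhamel's formula it is closed in $L^1$.

Let $b\in\mathcal B$, and let $z(s)$ be the mean of $Z$ for one spin with Hamiltonian $-b(s)Z-\Delta X$ and any pure initial state. We claim that $z\in\mathcal B$.

To produce the field $cz$, attach $R$ such spins to the given neuron, each with coupling $c/R$. These couplings have norm $|c|/\sqrt R$. Compare the resulting evolution with the one in which the neuron feels $cz(s)$ and the $R$ spins evolve independently. In the latter, $R^{-1}\sum_kZ_k-z(s)$ has mean square at most $1/R$. Duhamel's formula bounds the difference by $|c|t/\sqrt R$. Fix a large $R$, and then replace the $R$ fields $b$ one at a time with accuracy $\eta/2R$. This proves the claim.

Taking $b=0$ shows that $\mathcal B$ contains $\cos2\Delta s$ and $\sin2\Delta s$. A spin that starts in $|+\rangle$ and feels the weak field $\delta\,b$ has

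$$
z(s)=2\delta\int_0^s\sin\big(2\Delta(s-s')\big)\,b(s')\,ds'+O(\delta^2),
$$

uniformly in $s$. Hence $\mathcal B$ is closed under convolution with $\sin2\Delta s$. By iteration it contains $P(s)\cos2\Delta s+Q(s)\sin2\Delta s$ for all polynomials $P,Q$. These functions are dense, by the Weierstrass theorem and $\cos^2+\sin^2=1$. Thus $\mathcal B=L^1[0,t]$.

We replace all the longitudinal fields in this way, with small total error and with added couplings of total norm at most $\frac12$. The result has the form (1.1). This proves Lemma 3 and Theorem 1(b). ∎

### 2.6 Hebb couplings

The Hebb rule by itself does not prevent the divergence.

**Corollary 1.** *Let $\alpha,\Delta>0$. With $t_*$ depending on $\alpha$ and $\Delta$, the conclusion of Theorem 1(b) holds for Hebb matrices of suitably chosen binary patterns, with $p/N$ arbitrarily close to $\alpha$ and $\|J\|\le\max(2,\alpha)$.*

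*Proof.* After rescaling time, Theorem 1(b) provides couplings $\alpha A$ on some number $M$ of neurons, with $\|A\|\le\frac12$. Put $G_{ii}=1$ and $G_{ij}=\sin(\pi A_{ij}/2)$. Bounding the cubic remainder by its row sums gives $\|G-I\|\le\frac\pi4+\frac16(\frac\pi4)^3<1$. So $G$ is the covariance of a Gaussian vector. The signs of its components have correlations $\frac2\pi\arcsin G_{ij}=A_{ij}$.

Let $p$ be a large power of two and $N=\lceil p/\alpha\rceil$. On the first $M$ neurons, take $p/2$ independent samples of these signs and use each twice. Give each remaining neuron the pattern values $(v,-v)$, where $v$ runs cyclically through the rows of a Hadamard matrix of order $p/2$.

The two sets of neurons are exactly uncoupled. The Hebb matrix has norm at most 2 on the second set. On the first it converges almost surely to $\alpha A$, and the evolution depends continuously on the couplings. ∎

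## §3. Driven Networks

### 3.1 Formulation

Theorem 1 uses an entangled initial state, and its copies fill a small part of the network. Both restrictions can be removed if $J$ in (2.6) may also depend on time. We keep $\|J(t)\|\le1$.

A *step* is an arbitrary product of one-neuron unitaries followed by a coupling layer of size at most one. A step has cost at most 3, and takes bounded time with $|\boldsymbol b_i|\le1$. With unrestricted fields, the time needed is arbitrarily close to the size of its coupling layer.

**Theorem 2.** *For all large $N$ there are driven networks of exactly $N$ neurons, with $\|J(t)\|\le1$, that perform*

$$
(c_0|0\rangle+c_1|1\rangle)\otimes|0\rangle^{\otimes(N-1)}\ \longmapsto\ c_0|0\rangle^{\otimes N}+c_1|1\rangle^{\otimes N} \tag{3.1}
$$

*exactly, for all $c_0,c_1$.*

*(a) With unrestricted one-neuron fields, time $C\log\log\log N$ suffices.*

*(b) With $|\boldsymbol b_i(t)|\le1$, time $C(\log\log N)^2$ suffices, and the evolution consists of at most that many steps.*

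*(c) Any sequence of steps that performs (3.1) has length at least $\log_2\log N-C$.*

After spin flips, (3.1) gives a superposition of any prescribed pattern and its reverse. For $|c_0|=|c_1|$, the overlap with that pattern has variance one. By Proposition 1, a thermal network under the same norm bound needs a time of order at least $\log N$ to reach a variance of order one.

Part (c) is proved in Appendix C.

### 3.2 Exact amplifiers

We now perform each merge exactly, by conjugating a coupling layer with Hadamard gates on the sources. We also use longer cascades of merges.

Define sizes $n_v=2^{\ell_v}$, starting from $\ell_0=128$. Given $\ell=\ell_v$, choose

$$
k=d=\lfloor\sqrt{\ell/2}\rfloor\ \text{ in case (a)},\qquad k=8,\ d=1\ \text{ in case (b)}.
$$

Put $m_r=2^{\ell-rd}$ for $0\le r\le k$, and $n_{v+1}=m_1\cdots m_k$. Since $m_r\ge2^{\ell/2}$, we have $\ell_{v+1}\ge k\ell_v/2$. Hence

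$$
n_{v+1}\ge n_v^4\ \text{ in both cases},\qquad\ell_{v+1}\ge\ell_v^{5/4}\ \text{ in case (a)}. \tag{3.2}
$$

Take $K\le n_{v+1}$ blocks of size $n_v$. At stage $r=1,\dots,k$, merge groups of at most $m_r$ blocks into fresh blocks of size $m_r$, using as few groups as possible. The signs are columns of a Hadamard matrix of order $m_r$. After stage $k$ one block remains, and we merge it into a single target.

By (2.3), each of these $k+1$ stages has norm at most $2^{-d/2}$. The fresh blocks contain at most $Kn_v$ neurons in total.

Use this cascade in place of the two merges in Lemma 2. In the construction of an amplifier, undo its first $k$ stages afterwards. At level 0, take the amplifier and the reader of size $n_0$ made of controlled-$Z$ gates. We obtain at each level $v\ge1$ amplifiers and readers of every size $K\le n_v$, with no error.

By induction, such a device has at most

$$
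K(n_{v-1}^2+n_{v-1})+1\le Kn_{v-1}^3\le n_v^2 \tag{3.3}
$$

neurons. In case (a), each level adds at most $(2k+1)2^{-k/2}$ to the interaction time. Since $k$ increases strictly with the level, the time is bounded uniformly in $v$. In case (b), the device has $O(v+1)$ steps.

Let $\Phi$ be the auxiliary state of such an amplifier. Run the amplifier, copy $K-1$ of its output bits to fresh neurons by parallel two-neuron gates, and run the amplifier backwards. Because the outputs are exact, this is the *copying gate*

$$
|x\rangle\otimes|0\rangle^{\otimes(K-1)}\otimes\Phi\ \longmapsto\ |x\rangle^{\otimes K}\otimes\Phi . \tag{3.4}
$$

It returns $\Phi$ unchanged. At level 0 we copy directly, with no auxiliary neurons.

### 3.3 Starting from a product state

**Preparing the auxiliary states.** We claim that a cat of size $n_v$ can be prepared from at most $n_v^3$ neurons in $|0\rangle$, using $v+1$ successive rounds of parallel copying gates of level at most $v$, together with one-neuron gates. The other neurons end unentangled with the cat.

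This is clear for $v=0$. At level $v\ge1$, (3.3) shows that $\Phi$ has at most $Kn_{v-1}^3$ tensor factors. Each is a one-neuron state or a cat of a lower level. By induction, we can prepare them in parallel in $v$ rounds, using at most

$$
Kn_{v-1}^6 \tag{3.5}
$$

neurons. Now take $K=n_v$, apply (3.4) to the input $|+\rangle$, and apply Hadamard gates to the copies. This gives the cat, and $n_vn_{v-1}^6+n_v\le n_v^3$ by (3.2). The claim follows.

**Filling the network.** Let $M$ be the power of two with $N/4<M\le N/2$. Choose $u$ so that

$$
\prod_{v<u}n_v^7\le M<\prod_{v\le u}n_v^7 .
$$

Then $M=K_1\cdots K_7\prod_{v<u}n_v^7$ for some powers of two $K_j\le n_u$.

In each round we apply a copying gate to every neuron that already holds $x$. We make seven rounds at level $u$, with sizes $K_1,\dots,K_7$. We then make seven rounds of size $n_v$ at each level $v=u-1,\dots,0$. At the end, $M$ neurons hold $x$.

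A round at level $v\ge1$ ends with at most $M/n_{v-1}^7$ copies. By (3.5), its auxiliary states and their preparation need at most $M/n_{v-1}$ neurons. All rounds together need at most $7M\sum_v1/n_v\le M$ auxiliary neurons, so everything fits in the network.

We prepare the auxiliary states of all rounds simultaneously at the start. After the rounds, we undo the preparation. This is possible because (3.4) leaves those states unchanged. The $M$ copies then hold $x$ and all other neurons are in $|0\rangle$. Two layers of controlled-NOT gates complete (3.1).

There are $O(u+1)$ rounds, including the preparation and its reversal. In case (a), each takes bounded time, and (3.2) gives $u=O(\log\log\log N)$. In case (b), each has $O(u+1)$ steps, and $u=O(\log\log N)$. This proves parts (a) and (b) of Theorem 2. ∎

Applying Lemma 3 to the circuit of part (b) gives a statement about (1.1) with no initial entanglement.

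**Corollary 2.** *Let $\Delta,\varepsilon>0$ and let $K$ be large. There are a time-independent Hamiltonian (1.1) with $\|J\|\le1$ and a product state $\Phi$ with the following property. At a time at most $C_\Delta(\log\log K)^2$, the input $c_0|0\rangle+c_1|1\rangle$ has become $c_0|0\rangle^{\otimes K}+c_1|1\rangle^{\otimes K}$ on $K$ of the neurons, within $\varepsilon$ in trace norm.*

The supremum of the gain over time-independent networks and product states is therefore at least $\exp\exp(c_\Delta\sqrt t)$ for large $t$, with $c_\Delta>0$.

## §4. Summary and Discussion

We have compared thermal and quantum networks under the same bound on the spectrum of the couplings. In a thermal network this bound limits the influence of one neuron to exponential growth. In a transverse field, the largest possible influence diverges at a finite time, even for a time-independent Hamiltonian. A driven network can turn the uncertainty of one neuron into a superposition of opposite memories in a time far below $\log N$.

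The proofs show where the difference lies. In both models, the response to one spin flip is coupled to the response to two. Thermal noise damps the second response enough to close the equations (Appendix A). Unitary evolution has no such damping, and the resulting hierarchy can be controlled only for a short time (Appendix B). Theorem 1(b) shows that this limitation is real.

These results do not contradict the equilibrium calculation of [1], and they do not cover random patterns. Our couplings are designed, and the evolution is free of decoherence. For time-independent networks we have not shown that the copies can occupy a finite fraction of the neurons. We also do not know whether the triple logarithm in Theorem 2(a) is optimal, since part (c) counts steps and not time.

## Appendix A: The Thermal Bound

We use a gradient estimate of Bakry–Émery type [17]. Write $\sigma_i$ for the classical spins, and put

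$$
\partial_if=\tfrac12\big(f|_{\sigma_i=1}-f|_{\sigma_i=-1}\big),\qquad\phi_i=\tanh\beta\Big(\sum_jJ_{ij}\sigma_j+h_i\Big).
$$

The flip rate is $c_i=(1-\sigma_i\phi_i)/2$, and the generator is $L=\sum_i(\phi_i-\sigma_i)\partial_i$.

Let $v_k=\partial_ke^{tL}f$. The product rule $\partial_k(uv)=u\,\partial_kv+v\,\partial_ku-2\sigma_k\,\partial_ku\,\partial_kv$ gives

$$
\dot v_k=Lv_k-v_k+\sum_i(\partial_k\phi_i)(v_i-2\sigma_k\partial_iv_k).
$$

Put $\Gamma=\sum_kv_k^2$. We use $L(v^2)=2vLv+4\sum_ic_i(\partial_iv)^2$ and complete the square in $\partial_iv_k$, to obtain

$$
\dot\Gamma-L\Gamma\le2\sum_{i,k}(\partial_k\phi_i)v_iv_k+\sum_kv_k^2\sum_i\frac{(\partial_k\phi_i)^2}{c_i}. \tag{A.1}
$$

By Taylor's formula, $\partial_k\phi_i$ differs from $\beta(1-\phi_i^2)J_{ik}$ by at most $\beta^2J_{ik}^2$. The matrix $(J_{ik}^2)$ has row and column sums at most one. Hence the matrix $(\partial_k\phi_i)$ has norm at most $\beta+\beta^2$.

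Since the logarithm of $\mathrm{sech}^2$ has slope at most 2, we also have

$$
|\partial_k\phi_i|\le\beta|J_{ik}|\min\{1,e^{4\beta}(1-\phi_i^2)\}.
$$

Together with $1-\phi_i^2\le4c_i$, this gives $(\partial_k\phi_i)^2/c_i\le4\beta^2e^{4\beta}J_{ik}^2$.

The right side of (A.1) is thus at most $\lambda\Gamma$. The maximum principle yields $\max\Gamma(t)\le e^{\lambda t}\max\Gamma(0)$. This estimate composes over intervals with different couplings and thresholds.

Take $f=\sum_ia_i\sigma_i$, so that $\Gamma(0)=|a|^2$. Averaging $v_1$ over $\Phi$ and optimizing over $a$ gives $g(t)\le e^{\lambda t}$. From a fixed configuration, the variance of $f$ at time $t$ is the expected integral of $4\sum_ic_iv_i^2$ along the trajectory, with $v_i$ evaluated at the remaining time. It is at most $4te^{\lambda t}|a|^2$. For an overlap, $|a|^2=1/N$. ∎

## Appendix B: The Quantum Bound at Short Times

Put $\delta_i^0=\mathrm{id}$ and $\delta_i^\mu=[\sigma_i^\mu,\cdot\,]$ for $\mu=x,y,z$. To an operator $O$ associate the array

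$$
\iota(O)=\big(\delta_1^{\mu_1}\cdots\delta_N^{\mu_N}O\big)_{\mu_1,\dots,\mu_N}.
$$

Let $n_i$ be the projection onto $\mu_i\ne0$, and let $\mathcal N=\sum_in_i$. Call a map on arrays *local at $i$* if it acts only on the index $\mu_i$ and by left multiplication on neuron $i$.

There are fixed local maps $C_i=n_iC_i$, $E_i=E_i^*=n_iE_in_i$ and $F_i=F_in_i$ such that

$$
\begin{aligned}
\iota(Z_iO)&=(Z_i+C_i)\,\iota(O),\\
\iota(OZ_i)&=\iota(O)Z_i+(C_i-E_i)\,\iota(O),\\
\iota(O)Z_i&=(Z_i-F_i)\,\iota(O).
\end{aligned}
$$

The first two identities are the Leibniz rule. Here $C_i$ sends component 0 to component $\mu$, multiplying it by $[\sigma_i^\mu,Z_i]$, and $E_i$ has entries $2i\epsilon_{\mu z\nu}$. For the third identity, note that $\delta^z\delta^\mu$ annihilates the identity. Any one-site linear map with this property is a combination of $\delta^x,\delta^y,\delta^z$ with matrix coefficients on the left.

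These identities give

$$
\iota([Z_iZ_j,O])=[Z_iZ_j,\iota(O)]+(G_{ij}+G_{ji})\,\iota(O),
$$

where

$$
G_{ij}=E_iZ_j+(C_i-E_i)F_j+(C_i-\tfrac12E_i)E_j .
$$

Similarly, $\iota([X_i,O])=[X_i,\iota(O)]+E_i'\iota(O)$, with $E_i'=n_iE_i'n_i$ Hermitian.

Let $O(t)=\sum_ia_iZ_i(t)$, and let $\psi$ be a unit vector. The array of vectors $v(t)=\iota(O(t))e^{itH}\psi$ satisfies

$$
\dot v=i\Big(H-\Delta\sum_iE_i'-\sum_{i\ne j}J_{ij}G_{ij}\Big)v .
$$

The component with $\mathcal N=0$ decouples, and we delete it. Then $\|v(0)\|^2=8|a|^2$.

The terms $H$, $E_i'$ and $E_iZ_j$ are Hermitian and commute with $\mathcal N$. The two remaining terms of $G_{ij}$ have the form $A_iB_j$, with $A_i=n_iA_i$ and $B_j=B_jn_j$. For such terms and any array $w$,

$$
\Big|\sum_{i,j}J_{ij}\langle w,A_iB_jw\rangle\Big|\le\|J\|\Big(\sum_i\|A_i^*w\|^2\Big)^{1/2}\Big(\sum_j\|B_jw\|^2\Big)^{1/2}\le C\langle w,\mathcal Nw\rangle .
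$$

Put $w=e^{-\gamma t\mathcal N}v$. While $e^{-\gamma t}\ge\frac12$, conjugation by this weight preserves the form of $A_i$ and $B_j$ and at most doubles their norms. Therefore

$$
\frac d{dt}\|w\|^2\le(C-2\gamma)\langle w,\mathcal Nw\rangle\le0
$$

for a suitable absolute constant $\gamma$.

Since $\psi$ is arbitrary, $\|[X_1,O(t)]\|^2\le32|a|^2$ for $t\le t_1=\gamma^{-1}\log2$. The two initial states in (2.1) differ by $X_1$. Optimizing over $a$ gives $g(t)\le8$. ∎

## Appendix C: The Number of Steps

We follow the approximate-degree method, used for a different class of circuits in [18]. The degree of an operator is the largest weight of a Pauli string in its expansion.

Suppose that $U$ performs (3.1). Then $UX_1U^*$ has a matrix element of modulus one between $|0\rangle^{\otimes N}$ and $|1\rangle^{\otimes N}$. This element vanishes for every operator of degree less than $N$.

One-neuron unitaries preserve degree. Let $A$ have norm at most 2 and degree at most $d$, where $1\le d\le N$, and put $y=\sqrt{dN}$. Its expansion has at most $(3eN/d)^d\le e^{3y}$ strings, with coefficients of modulus at most 2.

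Conjugation by a coupling layer multiplies each string by $e^{iB}$, where $B=\pm2\sum_{i\in I,\,j\notin I}\theta_{ij}Z_iZ_j$ and $I$ is the set of sites carrying $X$ or $Y$. We have $\|B\|\le2y$. Truncate the exponential at order $\lceil20y\rceil$. The error per string is at most $(e/10)^{20y}\le e^{-26y}$. The conjugate of $A$ is thus within $2e^{-23\sqrt N}$ of an operator of degree at most $22\sqrt{dN}$.

We may assume that the number of steps $L$ is at most $\log N$. By iteration, $UX_1U^*$ is within $o(1)$ of an operator of degree at most $484\,N^{1-2^{-L}}$. This number must be at least $N$, which gives $L\ge\log_2\log N-C$. ∎
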